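\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{policy}{Policy}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MB}{\mathsf{MB}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Network-Independent Ergodic Bounds for Repeated Decision-Making under Social Influence and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the stochastic Friedkin--Johnsen model of Ravazzi, Breschi, Frasca, Dabbene and Tanelli, where imitation occurs with probability $\alpha>0$ at each step and only binary choices are observed. Its ergodicity is known for constant inputs. We consider every causal policy that keeps the individual biases in $[0,1]$. We prove that an agent's average choice over $t$ steps differs from the prediction of the mean dynamics by $\varepsilon$ or more with probability at most $2\exp(-3\alpha t\varepsilon^2/8)$, on every network. The accompanying variance constant is optimal when there are no external disturbances. With disturbances, for $\alpha\le1/2$ and under the usual reachability condition, the worst-case asymptotic variance is exactly $(1-\alpha)/\alpha$. We then ask whether Model Predictive Control fed with average choices preserves ergodicity. It does under reachability and positive biases if its input constraints are never active. In general it does not. For every horizon $T\ge2$, we give a network of $2T$ agents on which, almost surely, the control problem is infeasible infinitely often. If the steady-state input is applied at those times, the time averages almost surely have no limit.
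\end{abstract}

\section{Introduction}
A city that subsidizes public transport cannot observe how inclined its residents are to use it. It can only count their trips, and it usually revises the subsidy as the counts come in. Two questions follow. How long must one count before the observed frequencies are reliable? Do they settle at all, when the incentives depend on them?

Ravazzi, Breschi, Frasca, Dabbene and Tanelli \cite{source} proposed an extension of the Friedkin--Johnsen model \cite{FJ} in which these questions can be posed. Their main result \cite[Theorems~1--2 and Remark~2]{source} is that inclinations and choices are ergodic if the input is constant and every agent has a path to one who responds to external influence. Their adaptive policy, however, computes the input from the running average of the choices. Its justification in \cite[Section~5.2]{source} is conditional on ergodicity surviving the feedback. The closed-loop analysis is left open there, even when the constraints are inactive.

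\paragraph*{Contribution}
We extend the ergodic theorem of \cite{source} to all causal policies that keep the biases in $[0,1]$, and we make it quantitative. The average choice of each agent follows the average of the mean dynamics, driven by the inputs actually applied, with mean square error at most $(c(\alpha)+\sigma^2)/t$ and exponential tails (Theorem~\ref{thm:main}). Here $\sigma^2$ is the largest disturbance variance, and $c(\alpha)$ is an explicit function of the imitation probability. The bound holds for every $t$ and needs no topological assumption. It does not involve the number of agents, their susceptibilities, or the mixing time. Under the reachability condition of \cite{source}, we also obtain an almost sure rate and a necessary and sufficient condition for the time averages to converge (Theorem~\ref{thm:ergodic}).

Next, we prove that $c(\alpha)$ cannot be lowered for any $\alpha$. For $\alpha\le1/2$, where imitation is the slower mechanism, we find the exact worst-case asymptotic variance over all disturbances, policies and networks satisfying the reachability condition (Theorem~\ref{thm:sharp}).

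Finally, we address the closed-loop question. We give a sufficient condition for ergodicity, which covers never-active constraints when the biases are positive (Theorem~\ref{thm:positive}). We also show that the predictive policy of \cite{source} can fail to reach its target with probability one, however it is completed at infeasible times (Theorem~\ref{thm:counter}).

\paragraph*{Outline}
Section~\ref{sec:model} recalls the model and discusses earlier work. The ergodic bounds are proved in Section~\ref{sec:asym} and their optimality in Section~\ref{sec:sharp}. Section~\ref{sec:mpc} deals with policies based on estimated inclinations. We close with the questions that remain open.

\paragraph*{Notation and useful facts}
The all-ones vector is $\one$, and inequalities between vectors are entrywise. A probability vector is a vector $q\ge0$ with $\one^\top q=1$. We write $h(a)=a(1-a)$, and $\ol x(t)=\frac1t\sum_{s=0}^{t-1}x(s)$ for the time average of a sequence. Following \cite{source}, we call a process \emph{ergodic} if its time average converges almost surely to a deterministic vector.

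We use Freedman's inequality \cite{Freedman} in the following form. Let $(S_k)_{k\le N}$ be a martingale with $S_0=0$. Suppose that its increments are at most $L$ in absolute value, and that their conditional variances sum to at most $v$ almost surely. Then, for $z>0$,
\begin{equation}\label{eq:freedman}
\Prob\Big(\max_{k\le N}|S_k|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2v+2Lz/3}\Big).
\end{equation}

\section{The model for repetitive decision-making under feedback}\label{sec:model}
There are $n$ agents, with a row-stochastic influence matrix $P$ and susceptibilities $\Lambda=\diag(\lambda_v)$, $\lambda_v\in[0,1]$. The hidden inclinations start from $x(0)\in[0,1]^n$ and evolve as
\begin{equation}\label{eq:dyn}
\begin{gathered}
x(t+1)=\Lambda P(t)x(t)+(I-\Lambda)\eta(t),\\
P(t)=I+\theta(t)(P-I),\qquad \eta(t)=\eta^0+u(t)+\xi(t).
\end{gathered}
\end{equation}
Here $\theta(t)\in\{0,1\}$ indicates a round of imitation, $\eta^0\in[0,1]^n$ is the intrinsic bias, $u(t)$ is the control input and $\xi(t)$ is a disturbance. The observed choices are $y(t)\in\{0,1\}^n$. Since we allow feedback, we specify the order in which these variables are generated.

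\begin{assumption}[Causality and randomness]\label{ass:random}
There are $\sigma$-algebras $\F_t\subseteq\F_t'\subseteq\F_t''\subseteq\F_{t+1}$ such that the following hold.
\begin{enumerate}
\item $x(t)$ is $\F_t$-measurable, $y(t)$ and $u(t)$ are $\F_t'$-measurable, and $\E[y(t)\mid\F_t]=x(t)$.
\item $\theta(t)$ is $\F_t''$-measurable, independent of $\F_t'$, and has mean $\alpha\in(0,1]$.
\item $\xi(t)$ is $\F_{t+1}$-measurable and independent of $\F_t''$. Its law does not depend on $t$, and has mean zero and covariance $\diag(\sigma_v^2)$.
\end{enumerate}
\end{assumption}

In \cite{source}, the law of $y(t)$ is stated conditionally on $x(t)$ alone. We read this as saying that choices are drawn afresh at each step. Otherwise one could set $y_v(t)=1$ whenever $x_v(t)$ exceeds a single uniform variable, and ergodicity would fail even without control.

\begin{assumption}[Admissible policy]\label{ass:adm}
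Almost surely, $\eta(t)\in[0,1]^n$ for all $t$.
\end{assumption}

This requirement is part of the model in \cite{source}, and it excludes unbounded disturbances. It gives $x(t)\in[0,1]^n$ and, by conditioning on $\F_t''$, also $\eta^0+u(t)\in[0,1]^n$. Hence $|\xi_v(t)|\le1$ and $\sigma^2:=\max_v\sigma_v^2\le1/4$. The policy may otherwise be randomized, discontinuous and dependent on the whole past.

The last assumption is used only where indicated.

\begin{assumption}[Reachability]\label{ass:top}
In the graph of $P$, each agent has a path to some agent $w$ with $\lambda_w<1$.
\end{assumption}

Let $A=\Lambda((1-\alpha)I+\alpha P)$ and $B=I-\Lambda$. The \emph{nominal trajectory} is the mean dynamics driven by the realized inputs:
\begin{equation}\label{eq:nominal}
m(t+1)=Am(t)+B(\eta^0+u(t)),\qquad m(0)=x(0).
\end{equation}
It stays in $[0,1]^n$. If $x(0)$ and the inputs are deterministic, then $m(t)=\E[x(t)]=\E[y(t)]$.

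\subsection{Novelty and relation to prior works}
The ergodic theorem of \cite{source} rests on the theory of randomized affine dynamics \cite{RFTI} and iterated random functions \cite{DF}. The same approach has recently been applied to another random Friedkin--Johnsen model \cite{PO}.

Finite-time bounds for time averages exist in related settings without feedback. Xing and Johansson \cite[Theorem~4.11]{XJ} treat gossip dynamics with stubborn agents, with bounds that depend on the network. Dedecker and Fan \cite{DeFan} treat contractive random iterations, with constants that depend on the contraction factor. With a constant input, \eqref{eq:dyn} is also a linear stochastic approximation scheme. The bounds of \cite{Mou,Durmus} for stable schemes have the asymptotic covariance in their leading term, and remainders that depend on the stability margin of the mean dynamics.

Our martingale decompositions are of the classical kind used for averaged recursions \cite{PJ}. The new observation is that here the cumulative effect of the random switching telescopes into a difference of two stochastic matrices. This removes the network from the bound at every $t$. The closest precedent in spirit is the work of Frasca and Hendrickx \cite{FH}, who bound the error of the consensus value in randomized averaging without using the speed of convergence.

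As for feedback, Fioravanti et al.\ \cite{Fioravanti} showed, for ensembles of non-communicating agents, that integral action can destroy unique ergodicity. They also gave conditions under which stable linear controllers and filters preserve it. A running average is not such a filter. To analyze it, we combine our bounds with two standard ideas from stochastic approximation: the ODE method \cite{Benaim} and non-convergence to unstable equilibria \cite{Pemantle,BD}.

\section{Asymptotic and finite-time analysis}\label{sec:asym}
Let $\rho=(1-\alpha)/\alpha$, which is the variance of $\theta(t)/\alpha$, and define
\begin{equation}\label{eq:c}
c(\alpha)=\max_{a,b\in[0,1]}\big[h(a)+\rho(a-b)^2\big]=
\begin{cases}
\dfrac{1-\alpha}{\alpha},&\alpha\le\frac23,\\[2mm]
\dfrac{\alpha}{4(2\alpha-1)},&\alpha>\frac23.
\end{cases}
\end{equation}
To evaluate the maximum, one may take $b=0$ by convexity and symmetry. The maximizer is then $a_\star=1$ if $\rho\ge1/2$, and $a_\star=1/(2-2\rho)$ otherwise. We set
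\[
\gamma=c(\alpha)+\sigma^2,\qquad\text{so that}\qquad 1/4\le\gamma\le1/\alpha .
\]

We first write the cumulative deviation from the nominal trajectory in a form where all matrices are bounded.

\begin{proposition}[Cumulative deviation]\label{prop:dec}
Let $G_j=\sum_{i=0}^{j-1}A^i$, $U_j=G_jB$ and $W_j=A^j+U_j$, for $j\ge0$. Then $W_j$ is row-stochastic, $U_j$ is nonnegative with row sums at most one, and
\begin{multline}\label{eq:dec}
t\big(\ol y(t)-\ol m(t)\big)=\sum_{s=0}^{t-1}\Big[y(s)-x(s)\\
+\Big(\frac{\theta(s)}{\alpha}-1\Big)(W_{t-1-s}-I)x(s)+U_{t-1-s}\,\xi(s)\Big].
\end{multline}
\end{proposition}

\begin{proof}
By the definitions of $A$ and $B$,
\begin{equation}\label{eq:key}
\alpha\Lambda(P-I)=A+B-I,\qquad G_j(A+B-I)=W_j-I.
\end{equation}
Since $(P-I)\one=0$, we get $W_j\one=\one$. The matrices $A^j$ and $U_j$ are nonnegative, so the first two claims follow. The error $e=x-m$ satisfies $e(0)=0$ and
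\[
e(s+1)=Ae(s)+\Big(\frac{\theta(s)}{\alpha}-1\Big)(A+B-I)x(s)+B\xi(s).
\]
In $\sum_{k<t}e(k)$, the forcing term of step $s$ is multiplied by $G_{t-1-s}$. Applying \eqref{eq:key} and adding $\sum_{s<t}(y(s)-x(s))$ gives \eqref{eq:dec}.
\end{proof}

\begin{lemma}[Fluctuation in one step]\label{lem:step}
Let Assumptions~\ref{ass:random}--\ref{ass:adm} hold. Fix a probability vector $q$, a row-stochastic matrix $W$, and a nonnegative matrix $U$ with row sums at most one. Then
\[
q^\top(y(s)-x(s)),\qquad\Big(\frac{\theta(s)}{\alpha}-1\Big)q^\top(W-I)x(s),\qquad q^\top U\xi(s)
\]
are successive martingale differences along $\F_s\subseteq\F_s'\subseteq\F_s''\subseteq\F_{s+1}$. Each is at most $1/\alpha$ in absolute value, and their conditional variances sum to at most $\gamma$.
\end{lemma}

\begin{proof}
The martingale property follows from Assumption~\ref{ass:random}. The numbers $a=q^\top x(s)$ and $b=q^\top Wx(s)$ lie in $[0,1]$, so the three terms are bounded by $1$, $\max\{1,\rho\}$ and $1$.

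The variable $q^\top y(s)$ lies in $[0,1]$ and has conditional mean $a$, so its conditional variance is at most $h(a)$. The second conditional variance is $\rho(a-b)^2$. The third is $\sum_w(U^\top q)_w^2\sigma_w^2\le\sigma^2$. The claim follows from \eqref{eq:c}.
\end{proof}

We can now state the main result.

\begin{theorem}[Network-independent bound under any policy]\label{thm:main}
Under Assumptions~\ref{ass:random}--\ref{ass:adm}, for every probability vector $q$, every $t\ge1$ and every $\varepsilon>0$,
\begin{align}
\E\big[\big(q^\top(\ol y(t)-\ol m(t))\big)^2\big]&\le\frac{\gamma}{t},\label{eq:mse}\\
\Prob\big(|q^\top(\ol y(t)-\ol m(t))|\ge\varepsilon\big)&\le2\exp\Big(-\frac{t\varepsilon^2}{2\gamma+2\varepsilon/(3\alpha)}\Big).\label{eq:tail}
\end{align}
The probability in \eqref{eq:tail} is also at most $2\exp(-3\alpha t\varepsilon^2/8)$, and $\ol y(t)-\ol m(t)\to0$ almost surely. The same statements hold with $\ol x$ in place of $\ol y$.
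\end{theorem}

\begin{proof}
Fix $t$. By Proposition~\ref{prop:dec} and Lemma~\ref{lem:step}, $t\,q^\top(\ol y(t)-\ol m(t))$ is a sum of $3t$ martingale differences. They are bounded by $1/\alpha$, and their conditional variances sum to at most $\gamma t$. Orthogonality gives \eqref{eq:mse}, and \eqref{eq:freedman} gives \eqref{eq:tail}.

For $\varepsilon\le1$ the denominator in \eqref{eq:tail} is at most $8/(3\alpha)$, while for $\varepsilon>1$ the probability is zero. Almost sure convergence follows from the Borel--Cantelli lemma, applied to each coordinate. For $\ol x$, omit the terms $y(s)-x(s)$.
\end{proof}

A first consequence is that time averages converge under constant inputs even without the topological assumption of \cite{source}.

\begin{corollary}[Constant inputs on arbitrary networks]
Under Assumptions~\ref{ass:random}--\ref{ass:adm}, if $x(0)$ and $u(t)\equiv u$ are deterministic, then $x$ and $y$ are ergodic. Their common limit may depend on $x(0)$.
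\end{corollary}

\begin{proof}
We have $m(t)=A^tx(0)+U_t(\eta^0+u)$. The matrices $U_t$ are nondecreasing and bounded, so they converge. The powers of $A$ are bounded, so their time averages converge. Thus $\ol m(t)$ converges, and Theorem~\ref{thm:main} applies.
\end{proof}

Under Assumption~\ref{ass:top}, $A$ is Schur stable \cite[proof of Proposition~1]{source}, and we can define
\[
G=(I-A)^{-1},\qquad V=GB,\qquad\tau=\|G\|_\infty,\qquad\phi(t)=V\big(\eta^0+\ol u(t)\big).
\]
The matrix $V=\lim_jW_j$ is row-stochastic. The vector $\phi(t)$ is the steady state associated with the average input.

\begin{theorem}[Ergodicity under feedback]\label{thm:ergodic}
Under Assumptions~\ref{ass:random}--\ref{ass:top}, the following hold.
\begin{enumerate}
\item $\|\ol m(t)-\phi(t)\|_\infty\le\tau/t$ for all $t\ge1$, and almost surely
\[
\limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\;\|\ol y(t)-\phi(t)\|_\infty\le\sqrt\gamma .
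\]
\item Almost surely, $\ol x(t)$, $\ol y(t)$ and $\phi(t)$ have the same limit points. In particular, $x$ and $y$ are ergodic if and only if $Vu$ is ergodic.
\item Suppose that $u(t)$ converges almost surely to a deterministic $u^\star$. Then $x(t)$ converges in distribution to the invariant law for the constant input $u^\star$, and $\ol x(t),\ol y(t)\to V(\eta^0+u^\star)$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Multiplying $m(s+1)-m(s)$ by $G$ and summing over $s<t$ gives
\begin{equation}\label{eq:bias}
t\big(\ol m(t)-\phi(t)\big)=G\big(x(0)-m(t)\big),
\end{equation}
which proves the first bound. The same operation on \eqref{eq:dyn}, with $G(A+B-I)=V-I$, gives
\begin{equation}\label{eq:poisson}
t\big(\ol y(t)-\phi(t)\big)=M(t)+G\big(x(0)-x(t)\big),
\end{equation}
where $M(t)=\sum_{s<t}D(s)$ and
\[
D(s)=y(s)-x(s)+\Big(\frac{\theta(s)}{\alpha}-1\Big)(V-I)x(s)+V\xi(s).
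\]
Fix $r>1$ and let $t_k=\lceil r^k\rceil$. By Lemma~\ref{lem:step} with $W=U=V$ and by \eqref{eq:freedman},
\[
\Prob\Big(\max_{t\le t_k}|M_v(t)|\ge r\sqrt{2\gamma t_k\log\log t_k}\Big)\le2(\log t_k)^{-r^2+o(1)},
\]
which is summable in $k$. The Borel--Cantelli lemma and \eqref{eq:poisson} bound the upper limit in item~1 by $r^{3/2}\sqrt\gamma$. Letting $r\downarrow1$ proves item~1. Item~2 follows from \eqref{eq:bias} and Theorem~\ref{thm:main}.

For item~3, recall that $u(t)$ is independent of $\xi(t)$. Assumption~\ref{ass:adm} therefore places $u(t)$ almost surely in the closed set $\{u:\eta^0+u+\operatorname{supp}\xi(0)\subseteq[0,1]^n\}$, so $u^\star$ is admissible. Let $x'$ solve \eqref{eq:dyn} with input $u^\star$ and the same $x(0)$, $\theta$ and $\xi$. Entrywise,
\[
\E|x(t+1)-x'(t+1)|\le A\,\E|x(t)-x'(t)|+B\,\E|u(t)-u^\star|.
\]
The last term tends to zero by bounded convergence and $A$ is Schur stable, so $\E|x(t)-x'(t)|\to0$. By \cite[Theorem~1 and Remark~2]{source}, $x'(t)$ converges in distribution to its unique invariant law. Hence $x(t)$ does too. The limit of the averages follows from item~2.
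\end{proof}

\begin{remark}[Observation time]
Under Assumptions~\ref{ass:random}--\ref{ass:top}, the two theorems give, for each $t$ and with probability at least $1-\delta$,
\[
\|\ol y(t)-\phi(t)\|_\infty\le\frac{\tau}{t}+\sqrt{\frac{8\log(2n/\delta)}{3\alpha t}} .
\]
The relaxation time $\tau$ enters only through the transient term. That term is needed: for $x(0)=\one$ and $\eta(t)\equiv0$, the right-hand side of \eqref{eq:bias} tends to $G\one$.
\end{remark}

\section{Worst-case fluctuations: optimality of the constant}\label{sec:sharp}
To assess the constant in Theorem~\ref{thm:main}, we consider the asymptotic variance
\[
\Sigma=\limsup_{t\to\infty}\;t\,\E\big[\big(q^\top(\ol y(t)-\ol m(t))\big)^2\big].
\]
For fixed $\alpha$, let $\Gamma(\alpha)$ be the supremum of $\Sigma$ over all probability vectors $q$ and all systems and policies satisfying Assumptions~\ref{ass:random}--\ref{ass:top}, with any number of agents. Let $\Gamma_0(\alpha)$ be the same supremum restricted to $\xi\equiv0$.

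\begin{theorem}[Worst-case asymptotic variance]\label{thm:sharp}
The following hold.
\begin{enumerate}
\item $\Gamma_0(\alpha)=c(\alpha)$ for every $\alpha\in(0,1]$.
\item $\Gamma(\alpha)=(1-\alpha)/\alpha$ for every $\alpha\in(0,1/2]$.
\item For every $\alpha$, some system with three agents, $u\equiv0$ and $\xi\equiv0$ has $\Sigma\ge(1-\alpha)/(16\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:bias} and \eqref{eq:poisson}, $t(\ol y(t)-\ol m(t))-M(t)$ is bounded. Since $\E[(q^\top M(t))^2]\le\gamma t$, this difference does not affect $\Sigma$. Put
\[
p=V^\top q,\qquad a_s=q^\top x(s),\qquad b_s=p^\top x(s),\qquad\sigma_q^2=\sum_wp_w^2\sigma_w^2,
\]
and note that $p$ is a probability vector. By orthogonality of martingale differences,
\begin{equation}\label{eq:Sigma}
\Sigma=\sigma_q^2+\limsup_{t\to\infty}\frac1t\sum_{s<t}\E\big[\Var(q^\top y(s)\mid\F_s)+\rho(a_s-b_s)^2\big].
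\end{equation}

\emph{Item 1.} The upper bound is \eqref{eq:mse}. For the lower bound, take a chain of agents $0,1,\dots,k$ and one more agent $o$. Let $\lambda_0=0$ and let all other susceptibilities equal one. Set
\[
P_{00}=1,\qquad P_{i,i-1}=1\quad(1\le i\le k),\qquad P_{ok}=a_\star,\qquad P_{o0}=1-a_\star .
\]
Let $x(0)=\eta^0=0$ and $\xi\equiv0$. Apply $u_0(t)=1-y_k(t)$ and no other input, and let $q$ select agent $o$. Only column $0$ of $V$ is nonzero, so $a_s=x_o(s)$ and $b_s=x_0(s)$.

The inclinations in the chain stay binary, so $y_k=x_k$ and $x_0(t+1)=1-x_k(t)$. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the times at which $x_k$ takes a new value. Suppose that the whole chain agrees at time $t_i$, as it does at $t_0$. Agent $0$ then holds the opposite value from time $t_i+1$ to time $t_{i+1}$. Each imitation round after $t_i$ passes that value one place down the chain. Hence the chain agrees again at $t_{i+1}$, and $t_{i+1}-t_i>k$.

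Let $s_i$ be the first $s>t_i$ with $\theta(s)=1$. For $s_i<s<t_{i+1}$ we have $x_0(s)=1-x_k(s)$ and $x_o(s)=a_\star x_k(s)+(1-a_\star)x_0(s)$. At these times the bracket in \eqref{eq:Sigma} equals $h(a_\star)+\rho a_\star^2=c(\alpha)$.

All other times lie in one of the sets $\{t_i,\dots,s_i\}$, each of expected size $1+1/\alpha$. Only those with $i\le t/k$ can meet $[0,t)$. Therefore
\[
\Sigma\ge c(\alpha)\Big(1-\frac{1+1/\alpha}{k}\Big),
\]
and we let $k\to\infty$.

\emph{Item 2.} Here $\rho\ge1$, and item~1 gives $\Gamma(\alpha)\ge\rho$. For the converse, we show that disturbances push the inclinations away from $0$ and $1$ enough to compensate for their own variance:
\begin{equation}\label{eq:comp}
\limsup_{s\to\infty}\E\big[h(a_s)+(a_s-b_s)^2\big]\le1-\sigma_q^2 .
\end{equation}
This suffices. Indeed, the bracket in \eqref{eq:Sigma} is at most $h(a_s)+(a_s-b_s)^2+\rho-1$, so \eqref{eq:comp} yields $\Sigma\le\rho$.

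We first bound $\E[h(b_s)]$ from below. Apply the identity
\[
h(\lambda z+(1-\lambda)\eta)=\lambda h(z)+(1-\lambda)h(\eta)+\lambda(1-\lambda)(z-\eta)^2
\]
with $\lambda=\lambda_w$, $z=(P(s)x(s))_w$ and $\eta=\eta_w(s)$. The function $h$ is concave, $h(\eta)\ge0$, and $\E[(z-\eta)^2\mid\F_s'']\ge\sigma_w^2$. The vector $g(s)$ with entries $\E[h(x_w(s))]$ thus satisfies
\[
g_w(s+1)\ge(Ag(s))_w+(1-\lambda_w)\lambda_w\sigma_w^2 .
\]
Since $A$ is nonnegative, iteration gives $\liminf_sg_w(s)\ge V_{ww}\lambda_w\sigma_w^2$.

The entry $G_{vw}$ is the expected number of visits to $w$ of the killed Markov chain with matrix $A$ started at $v$. By the strong Markov property, $G_{vw}\le G_{ww}$. Thus $V_{vw}\le V_{ww}$ for all $v$, and $p_w\le V_{ww}$. Using concavity once more,
\begin{equation}\label{eq:hb}
\liminf_{s\to\infty}\E[h(b_s)]\ge\sum_wp_wV_{ww}\lambda_w\sigma_w^2\ge\sum_wp_w^2\lambda_w\sigma_w^2 .
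\end{equation}

Now write $a=a_{s+1}$ and $b=b_{s+1}$, and let $\hat a,\hat b\in[0,1]$ be their conditional means given $\F_s''$. Then $a-\hat a=q^\top B\xi(s)$ and $b-\hat b=p^\top B\xi(s)$. The covariance of $\xi(s)$ is diagonal, so these two variables have nonnegative conditional covariance. It follows that
\[
\E[a+b-2ab\mid\F_s'']\le\hat a(1-\hat b)+(1-\hat a)\hat b\le\max\{\hat b,1-\hat b\}\le1-h(\hat b).
\]
Moreover, $\E[h(\hat b)]=\E[h(b)]+\sum_wp_w^2(1-\lambda_w)^2\sigma_w^2$. From the identity $h(a)+(a-b)^2=a+b-2ab-h(b)$, we obtain
\[
\E[h(a)+(a-b)^2]\le1-2\,\E[h(b)]-\sum_wp_w^2(1-\lambda_w)^2\sigma_w^2 .
\]
Together with \eqref{eq:hb} and $2\lambda_w+(1-\lambda_w)^2\ge1$, this proves \eqref{eq:comp}.

\emph{Item 3.} Let $P_{v2}=1$ for $v=1,2,3$, $\lambda_1=1/(1+\alpha)$, $\lambda_2=\lambda_3=0$, $\eta^0=(1,0,0)^\top$ and $x(0)=0$. Let $q$ select agent $1$. Then $V_{11}=V_{12}=1/2$, $x_2\equiv0$ and $\E[x_1(s)]\to1/2$. Hence $\E[a_s-b_s]\to1/4$, and Jensen's inequality in \eqref{eq:Sigma} gives $\Sigma\ge\rho/16$.
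\end{proof}

\begin{remark}[The dependence on $\alpha$ is necessary]
The proof of \cite[Theorem~2]{source} uses the Chernoff-type bound $\Prob(\|\ol y(t)-\E[\ol y(t)]\|_1\ge\varepsilon)\le2\exp(-\varepsilon^2t/(2n))$, although the choices are dependent over time. Integrating that bound would give $\Sigma\le4n$, which contradicts item~3 when $\alpha<1/193$. Theorem~\ref{thm:main} supplies a valid replacement, so the ergodicity asserted there stands.
\end{remark}

\section{Adaptive policies with estimated mean inclinations}\label{sec:mpc}
We now turn to the predictive policy of \cite[Section~5]{source}. Given a budget $\beta$, its inputs lie in
\[
\U=\{u:\ 0\le u_v\le1-\eta_v^0-2\sigma_v\text{ for all }v,\ \ \one^\top u\le\beta\}.
\]
Let $Q$ and $R$ be positive definite. Let $u^\MB$ minimize $\E\|\one-y_\infty\|_Q^2+\|u\|_R^2$ over $\U$, where $y_\infty$ is the stationary choice vector under the constant input $u$. The target is $\mu^\MB=V(\eta^0+u^\MB)$.

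\begin{policy}[Predictive policy of \cite{source}]\label{pol}
Given a horizon $T\ge2$ and a vector $z$, solve
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{\nu(0),\dots,\nu(T-1)\in\U}\ &\sum_{k=0}^{T-1}\big[\|\one-\mu(k)\|_Q^2+\|\nu(k)\|_R^2\big]\\
\text{s.t.}\quad&\mu(k+1)=A\mu(k)+B(\eta^0+\nu(k)),\\
&\mu(0)=z,\qquad\mu(T)=\mu^\MB,
\end{aligned}
\end{equation}
and apply $u(t)=\nu(0)$. The \emph{oracle} version uses $z=\E[x(t)]$. The \emph{estimated} version uses $z=\ol y(t)$, for $t\ge1$.
\end{policy}

\subsection{When feedback preserves ergodicity}
Theorem~\ref{thm:ergodic} reduces feedback on the running average to a differential equation.

\begin{theorem}[Closed-loop ergodicity]\label{thm:positive}
Let Assumptions~\ref{ass:random}--\ref{ass:top} hold with $u(t)=\kappa(\ol y(t))$ for $t\ge1$, where $\kappa$ is Lipschitz and $\eta^0+\kappa$ maps $[0,1]^n$ into itself. Put $F(z)=V(\eta^0+\kappa(z))$. Suppose that the solutions of
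\begin{equation}\label{eq:ode}
\dot z=F(z)-z
\end{equation}
converge to a point $z^\star$, uniformly over initial conditions in $[0,1]^n$. Then $\ol x(t),\ol y(t)\to z^\star$ almost surely, and $x(t)$ converges in distribution to the invariant law for the input $\kappa(z^\star)$.

The condition on \eqref{eq:ode} holds whenever $\kappa:[0,1]^n\to\U$ is affine and $\eta_v^0+2\sigma_v>0$ for all $v$.
\end{theorem}

\begin{proof}
The cube is invariant for \eqref{eq:ode}, because it is convex and $F$ maps it into itself. By Theorem~\ref{thm:ergodic}, almost surely
\[
\phi(t+1)-\phi(t)=\frac{F(\ol y(t))-\phi(t)}{t+1}=\frac{F(\phi(t))-\phi(t)+o(1)}{t+1}.
\]
This is an Euler scheme for \eqref{eq:ode}, with vanishing steps and errors.

Given $\varepsilon>0$, choose $L$ such that all solutions are within $\varepsilon$ of $z^\star$ from time $L$ on. For large $t$, choose $t'<t$ such that $L_t=\sum_{s=t'}^{t-1}1/(s+1)$ lies in $[L,L+1]$. Then $t'\to\infty$ with $t$. By the discrete Gronwall inequality, $\phi(t)$ is within $o(1)$ of the value at time $L_t$ of the solution started at $\phi(t')$. Thus $\limsup_t\|\phi(t)-z^\star\|_\infty\le\varepsilon$. Hence $\phi(t)\to z^\star$ and $u(t)\to\kappa(z^\star)$, and Theorem~\ref{thm:ergodic} applies.

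Now let $\kappa(z)=\kappa(0)+Kz$ take values in $\U$. The range of $\kappa_v$ on the cube has length $\sum_w|K_{vw}|$, which is therefore at most $1-\eta_v^0-2\sigma_v<1$. So $\|VK\|_\infty<1$, and $F$ has a unique fixed point in the cube. All eigenvalues of $VK-I$ have negative real part, which gives uniform convergence to that point.
\end{proof}

If \eqref{eq:mpc} is feasible with inactive input constraints for every $z\in[0,1]^n$, its solution is affine in $z$. For positive biases, Theorem~\ref{thm:positive} thus proves ergodicity in the case singled out for future work at the end of \cite[Section~5.1]{source}.

\subsection{When feedback destroys ergodicity}
A law that is affine only near the target may have a much larger gain. The next lemma adapts the non-convergence arguments of \cite{Pemantle,BD} to this situation. It assumes nothing beyond admissibility about the times at which the affine law is not used.

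\begin{lemma}[An unstable gain cannot be sustained]\label{lem:unstable}
Let Assumptions~\ref{ass:random}--\ref{ass:top} hold, with $\sigma_v>0$ for all $v$. Fix $u^\star$, let $z^\star=V(\eta^0+u^\star)$, and let $K$ be such that $VK$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta>1$. Then, almost surely, the equality
\begin{equation}\label{eq:affine}
u(t)=u^\star+K(\ol y(t)-z^\star)
\end{equation}
fails for infinitely many $t$.
\end{lemma}

\begin{proof}
Below, $c_1,c_2,\dots$ are positive deterministic constants. Take $\ell\ne0$ with $\ell^\top VK=\zeta\ell^\top$, so that $\ell^\top V\ne0$. The variables $d(s)=\ell^\top D(s)$ are bounded complex martingale differences, and
\[
\E[|d(s)|^2\mid\F_s]\ge\sum_v|(\ell^\top V)_v|^2\sigma_v^2>0.
\]
The variable $Z(t)=\ell^\top[M(t)+t(\phi(t)-z^\star)]$ is $\F_t$-measurable and is $O(t)$. By \eqref{eq:poisson}, it differs from $t\,\ell^\top(\ol y(t)-z^\star)$ by a uniformly bounded amount. Whenever \eqref{eq:affine} holds, we therefore have
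\begin{equation}\label{eq:Z}
Z(t+1)=(1+\zeta/t)Z(t)+d(t)+\epsilon(t),\qquad|\epsilon(t)|\le c_1/t.
\end{equation}

Let $\pi(t,s)=\prod_{j=t}^s(1+\zeta/j)^{-1}$. Since $\log|1+\zeta/j|=\operatorname{Re}\zeta/j+O(j^{-2})$, the modulus $|\pi(t,s)|$ is within constant factors of $(t/s)^{\operatorname{Re}\zeta}$ for all $s\ge t\ge1$. In particular, the series $Y(t)=\sum_{s\ge t}\pi(t,s)d(s)$ converges absolutely.

Let $E_k$ be the event that \eqref{eq:affine} holds for all $t\ge k$. On $E_k$, iterating \eqref{eq:Z} from any $t\ge k$ gives
\[
\pi(t,s)Z(s+1)=Z(t)+\sum_{j=t}^s\pi(t,j)\big(d(j)+\epsilon(j)\big).
\]
The left-hand side tends to zero as $s\to\infty$, because $\operatorname{Re}\zeta>1$. Also, $\sum_{j\ge t}|\pi(t,j)|/j$ is bounded in $t$. Writing $X(t)=Z(t)+Y(t)$, we conclude that
\begin{equation}\label{eq:small}
|X(t)|\le c_2\quad\text{on }E_k,\text{ for all }t\ge k.
\end{equation}

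On the other hand, orthogonality and Burkholder's inequality give
\[
\E[|X(t)|^2\mid\F_t]\ge|Z(t)|^2+c_3t,\qquad\E[|X(t)|^4\mid\F_t]\le c_4\big(|Z(t)|^4+t^2\big).
\]
By the Paley--Zygmund inequality, $\Prob(|X(t)|^2\ge c_3t/2\mid\F_t)\ge c_5$. In view of \eqref{eq:small}, $\Prob(E_k\mid\F_t)\le1-c_5$ for all large $t$. By L\'evy's zero--one law, these conditional probabilities converge to the indicator of $E_k$. Hence $\Prob(E_k)=0$ for every $k$.
\end{proof}

We now build a network on which the terminal constraint forces such a gain. Fix $T\ge2$ and $\alpha\in(0,1]$, and let
\[
C=\frac13\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad\omega_1=1,\qquad\omega_2=7^{-1/(T-1)}.
\]
There are two \emph{leaders}, with $P_{11}=P_{22}=1$, $\lambda_1=9/10$ and $\lambda_2=0$. There are $2T-2$ \emph{followers} $(j,i)$, with $j\in\{1,2\}$ and $1\le i\le T-1$, all of susceptibility one. Follower $(j,i)$ gives weight $1-\omega_j$ to itself. If $i\ge2$, it gives weight $\omega_j$ to $(j,i-1)$. If $i=1$, it gives weights $\omega_jC_{j1}$ and $\omega_jC_{j2}$ to the two leaders.

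Every agent has $\eta_v^0=1/4$, and the disturbances are independent and uniform on $\{-1/10,1/10\}$. The bounds in $\U$ are thus $0\le u_v\le11/20$. Assumption~\ref{ass:top} holds, and Assumption~\ref{ass:adm} holds for all inputs in $\U$.

\begin{theorem}[Loss of ergodicity under the estimated policy]\label{thm:counter}
Consider this network under Assumption~\ref{ass:random}, with $Q=I$, $R=rI$, $r\ge T$ and $\beta\ge2$. For every initial condition, the following hold.
\begin{enumerate}
\item Problem \eqref{eq:mpc} is feasible for all $z$ near $\mu^\MB$. If the oracle version of Policy~\ref{pol} is feasible at time $0$, it stays feasible and gives $\E[x(t)]=\mu^\MB$ for all $t\ge T$.
\item Run the estimated version, with any causal choice of inputs in $\U$ at time $0$ and whenever \eqref{eq:mpc} is infeasible. Almost surely, \eqref{eq:mpc} is infeasible infinitely often, and $\ol y(t)$ does not converge to $\mu^\MB$.
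\item If $u^\MB$ is applied at the infeasible times, then almost surely neither $\ol x(t)$ nor $\ol y(t)$ has a limit.
\end{enumerate}
\end{theorem}

\begin{proof}
We first compute the target. The follower columns of $V$ vanish. Let $V_L$ consist of the two leader columns. Its leader rows form the identity, and its row $(j,i)$ is row $j$ of $C$. Both columns therefore sum to $T$. Since $y_\infty$ is binary with mean $V(\eta^0+u)$, the cost defining $u^\MB$ is
\[
\one^\top\big(\one-V(\eta^0+u)\big)+r\|u\|_2^2=\text{const}-T(u_1+u_2)+r\|u\|_2^2 .
\]
Its minimizer equals $T/(2r)\in(0,11/20)$ on the leaders and zero on the followers.

Next we solve \eqref{eq:mpc}. Follower inputs do not affect the dynamics, so they vanish at the optimum. The budget is then inactive, because $11/10<\beta$. Let $\Delta\mu_L(k)$ and $\Delta\nu_L(k)$ be the leaders' deviations from $\mu^\MB$ and $u^\MB$. Let $f_{j,i}(k)$ be the deviation of follower $(j,i)$, and put $f_{j,0}(k)=(C\Delta\mu_L(k))_j$. With $B_L=\diag(1/10,1)$, the dynamics read
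\begin{align*}
\Delta\mu_L(k+1)&=\Delta\mu_L(k)+B_L\big(\Delta\nu_L(k)-\Delta\mu_L(k)\big),\\
f_{j,i}(k+1)&=(1-\alpha\omega_j)f_{j,i}(k)+\alpha\omega_jf_{j,i-1}(k),\qquad1\le i\le T-1.
\end{align*}
As $B_L$ and $C$ are invertible, choosing the leaders' inputs amounts to choosing $f_{j,0}(1),\dots,f_{j,0}(T)$ for $j=1,2$.

The terminal constraint says that $f_{j,i}(T)=0$ for $0\le i\le T-1$. Now $f_{j,i}(T)$ equals $(\alpha\omega_j)^if_{j,0}(T-i)$ plus a linear function of the initial deviation and of the values $f_{j,0}(k)$ with $k<T-i$. This triangular system has a unique solution, which is linear in $z-\mu^\MB$. Whenever \eqref{eq:mpc} is feasible, we thus have
\begin{equation}\label{eq:law}
\nu(0)=u^\MB+K(z-\mu^\MB)
\end{equation}
for a fixed matrix $K$ whose follower rows vanish.

The leaders' components of $u^\MB$ are strictly inside their bounds, so the problem is feasible near $\mu^\MB$. Under the oracle version, the previous plan, shifted by one step and completed with $u^\MB$, is feasible. By uniqueness it is the new plan. The initial plan is therefore carried out in full and followed by $u^\MB$, which proves item~1.

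We now compute the spectrum of $VK$. Let $K_L$ consist of the leader rows of $K$, and take $z-\mu^\MB=V_Lb$ with $b\in\mathbb R^2$. This is the steady state for the input deviation $b$, so that $\Delta\mu_L(0)=b$ and $f_{j,i}(0)=(Cb)_j$ for all $i$. Comparing with the constant trajectory, the terminal constraint for $i=T-1$ becomes
\[
0=(Cb)_j+(\alpha\omega_j)^{T-1}\big(f_{j,0}(1)-(Cb)_j\big).
\]
Hence $C(\Delta\mu_L(1)-b)=-\alpha^{1-T}\diag(1,7)\,Cb$. Since $\Delta\mu_L(1)-b=B_L(\Delta\nu_L(0)-b)$, we get $K_LV_L=I-N$, where
\[
N=\alpha^{1-T}B_L^{-1}C^{-1}\begin{bmatrix}1&0\\0&7\end{bmatrix}C=\alpha^{1-T}\begin{bmatrix}-10&-40\\4&9\end{bmatrix}.
\]
The integer matrix on the right has trace $-1$ and determinant $70$. The nonzero eigenvalues of $VK=V_LK_L$ are those of $K_LV_L$, namely
\[
1+\tfrac12\alpha^{1-T}\big(1\pm\mathrm{i}\sqrt{279}\big).
\]
They are not real, and their real part exceeds one. By Lemma~\ref{lem:unstable} and \eqref{eq:law}, the problem is almost surely infeasible infinitely often. At those times $\ol y(t)$ lies outside a fixed neighborhood of $\mu^\MB$, which proves item~2.

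For item~3, consider a sample path on which item~2 and the conclusions of Theorem~\ref{thm:ergodic} hold. If $\ol x(t)$ or $\ol y(t)$ converges, then $\ol y(t)$ and $\phi(t)$ have a common limit $\mu^\MB+e$. Let $\chi(t)\in\{0,1\}$ indicate feasibility at time $t$. Then
\[
V(\eta^0+u(t))-\mu^\MB=\chi(t)VKe+o(1).
\]
Average over time, and pass to a subsequence along which $\ol\chi(t)$ tends to some $\chi\in[0,1]$. This gives $e=\chi VKe$. Since $VK$ has no nonzero real eigenvalue, $e=0$, contradicting item~2.
\end{proof}

\begin{remark}[Parameters]
The choice $T=5$, $r=5$, $\beta=10$ and $\sigma_v=0.1$ lies within the settings simulated in \cite{source}, and it gives a counterexample with ten agents. The network and the disturbance law differ from those used there.
\end{remark}

\subsection{An estimator that is consistent under every policy}
The running average tracks $\ol m(t)$, whereas the controller needs $m(t)$. The difference can be corrected without knowing $x(0)$ or $\eta^0$, as in offset-free predictive control \cite{PR}. Let $m'$ follow \eqref{eq:nominal} with the applied inputs, but with an arbitrary initial state and an arbitrary constant vector in place of $\eta^0$. Let $\hat m(t)$ be the projection onto $[0,1]^n$ of
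\[
\ol y(t)+m'(t)-\ol{m'}(t).
\]

\begin{proposition}[Corrected estimate]\label{prop:fix}
Under Assumptions~\ref{ass:random}--\ref{ass:top}, $\hat m(t)-m(t)\to0$ almost surely.

Suppose in addition that $u(t)=\kappa(\hat m(t))$ for $t\ge1$, where $\kappa$ is continuous and $\eta^0+\kappa$ maps $[0,1]^n$ into itself. If the iterates of $\Phi(z)=Az+B(\eta^0+\kappa(z))$ converge to a point $z^\star$ uniformly on $[0,1]^n$, then $\ol x(t),\ol y(t)\to z^\star$ almost surely.
\end{proposition}

\begin{proof}
The difference $m'-m$ solves a stable linear recursion with constant forcing. It therefore converges, and its time average has the same limit. Together with Theorem~\ref{thm:main}, this gives
\[
\ol y+m'-\ol{m'}-m=(\ol y-\ol m)+(m'-m)-(\ol{m'}-\ol m)\to0 .
\]
Projection onto the cube does not increase the distance to $m(t)$, so the first claim follows.

For the second, uniform continuity gives $m(t+1)=\Phi(m(t))+o(1)$. Hence $m(t+L)-\Phi^L(m(t))\to0$ for each fixed $L$. Taking $L$ large shows that $m(t)\to z^\star$, and Theorem~\ref{thm:main} concludes the proof.
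\end{proof}

\section{Concluding remarks}
In the model of \cite{source}, the statistical error of an observed frequency is controlled by $\alpha t$, the expected number of imitation rounds, whatever the network and the admissible policy. Whether the frequencies converge depends on the feedback, and a predictive policy that works with exact means can fail when they are replaced by running averages.

Some questions remain. For $\alpha>1/2$ with disturbances, our results give only $c(\alpha)\le\Gamma(\alpha)\le c(\alpha)+1/4$. The telescoping in Proposition~\ref{prop:dec} uses a switching signal common to all agents, so it does not cover gossip updates. Finally, the closed-loop part of Proposition~\ref{prop:fix} requires a continuous law on the whole cube, and it does not cover a discontinuous rule for infeasible times.

\end{document}
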